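# The high-frequency tail of the dynamical structure factor in classical Lennard-Jones systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The high-frequency decay of the dynamical structure factor is determined for identical classical particles in equilibrium, under the exact Newtonian dynamics. The potential is Lennard-Jones, or any finite sum of even inverse powers with an integrable tail and a repulsive core $r^{-n}$, $n\ge10$. We prove that the spectral weight above $\omega$ is $\exp[-(A+o(1))\,\omega^{2n/(3n+2)}]$ at every density, temperature and nonzero momentum, uniformly in the number of particles. The constant $A$ is the Landau–Teller constant of a single head-on collision. The velocity spectrum obeys the same law. The main step is a sharp inequality for the potential $r^{-n}$: at given energy, no trajectory of any number of particles has a singularity closer to the real time axis than that collision. In the harmonic approximation one pair also fixes the tail of the density of states, but the exponent is $2n/(n+2)$. For Lennard-Jones particles this is $12/7$ instead of $12/19$.

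## I. Introduction

Neutron and X-ray scattering measure the spectrum of density fluctuations of a liquid up to frequencies at which hydrodynamics no longer applies. In this region little is known exactly beyond the first sum rules [1], and theory usually begins by simplifying the dynamics.

Martin-Mayor, Mézard, Parisi and Verrocchio [2] kept only the harmonic vibrations about a frozen configuration, and expanded the resulting euclidean random matrix problem in the inverse density. The term responsible for their $p^2$ broadening of the sound peak was later found to cancel [3]. Our starting point is another of their predictions. When the potential has a singular core, the diagrams that repeat one pair of particles produce a spectral tail, suppressed by the probability of a close approach (see also [4]). They distinguished it from the instanton tail due to dense regions [5]. Two questions follow. Does one pair really dominate every collective fluctuation? And what is the tail when the harmonic approximation is removed?

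For a dilute gas the second question goes back to Landau and Teller [6]: high Fourier components are controlled by the complex-time singularities of a two-body collision. Teubner obtained in this way the exponent $12/19$ for a Lennard-Jones gas [7]. Whether isolated binary collisions also describe a liquid has long been debated in the theory of vibrational relaxation [8]. Simulations and approximate pair theories support this picture at high frequency [9,10].

The rigorous work we know of is of a different kind. It includes exponentially small upper bounds on the energy exchanged with fast oscillators [11], and bounds on frequency moments in quantum lattice models [12]. We know of no derivation of the true decay rate from Newton's equations at positive density. The aim of this paper is to give one.

Consider $N\ge2$ particles of mass $m$ in a periodic box of side $L\ge1$ in $d$ dimensions, with density $\rho=N/L^d$. The pair potential is
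$$V(r)=\sum_{j\ \mathrm{even},\ d<j\le n}c_j\,r^{-j},\qquad c_n>0,\quad n\ge10\ \text{even}, \tag{1}$$
summed over periodic images: $V_L(x)=\sum_{l\in\mathbb Z^d}V(|x+lL|)$. Let $\langle\cdot\rangle$ be the canonical average at inverse temperature $\beta$. For $p\in(2\pi/L)\mathbb Z^d$, the dynamical structure factor $S$ and the velocity spectrum $g$ are the even positive measures defined by
$$\int \mathrm e^{-i\omega t}S(p,d\omega)=\frac1N\sum_{j,l}\big\langle \mathrm e^{ip\cdot(x_j(t)-x_l(0))}\big\rangle,\qquad \int \mathrm e^{-i\omega t}g(d\omega)=\frac{\beta m}{d}\big\langle v_1(t)\cdot v_1(0)\big\rangle .$$

A head-on collision of energy $E$ in the potential $c_nr^{-n}$ is singular at the imaginary time
$$\tau(E)=\frac{\tau_*}{2}\sqrt{\frac mE}\Big(\frac{c_n}{E}\Big)^{1/n},\qquad \tau_*=\int_0^1\frac{dR}{\sqrt{R^{-n}-1}}=\frac{\sqrt\pi\,\Gamma(\frac12+\frac1n)}{\Gamma(\frac1n)} .$$
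Weighting its spectrum $\mathrm e^{-2\omega\tau(E)}$ with the Boltzmann factor gives the Landau–Teller rate
$$I(\omega)=\min_{E>0}\,[\beta E+2\omega\tau(E)]=\frac{3n+2}{n+2}\Big[\frac{n+2}{n}\,\omega\,\tau(1/\beta)\Big]^{2n/(3n+2)}. \tag{2}$$
Our main result is that this two-body rate is exact at every density.

**Theorem 1.** *Assume (1). Fix $\beta>0$, $0<\rho_-\le\rho_+$ and $0<p_-\le p_+$. Let $\nu$ be $S(p,\cdot)$ or $g$. Then*
$$\lim_{\omega\to\infty}\frac{\ln\nu([\omega,\infty))}{I(\omega)}=-1,$$
*uniformly over all $N,L,p$ with $\rho_-\le\rho\le\rho_+$ and $p_-\le|p|\le p_+$. The same holds for the window $[\omega,(1+\epsilon)\omega]$, for each fixed $\epsilon>0$.*

By uniformity, the law passes to every thermodynamic limit of the spectra. No decay of correlations is assumed, so it holds in every equilibrium phase. The reason that collective motions cannot do better is the following inequality.

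**Theorem 2.** *Let $n\ge10$ be even. For any number of particles of mass $m$ in $\mathbb R^d$ with pair potential $c_nr^{-n}$, every trajectory of total energy $E$ is holomorphic in the strip $|\mathrm{Im}\,t|<\tau(E)$. The head-on collision of two particles shows that this width is optimal.*

Section II proves Theorem 2. In Section III we expand the frequency moments in connected diagrams and prove Theorem 1. Section IV compares the result with the harmonic approximation. The equilibrium estimates used along the way are proved in Section V, and Section VI contains the conclusions.

We choose units with $c_n=1$ and $m=4$, and set $\alpha=\frac12+\frac1n$, so that $\tau(E)=\tau_*E^{-\alpha}$. Constants $C,c$ depend only on $d,V,\beta,\rho_\pm,p_\pm$ unless otherwise indicated. All error terms are uniform in $N,L,p$. We write $[t^k]$ for a Taylor coefficient at $t=0$.

## II. The motion in complex time

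In this section the potential is $r^{-n}$, with force
$$F_0(x)=n\,x\,(x\cdot x)^{-n/2-1}.$$
For complex vectors, $x\cdot x$ is the bilinear product and $|x|$ is the Hermitian norm. The difficulty is that for $d\ge2$ a pair can reach the singular cone $x\cdot x=0$ without $|x|$ becoming small.

### A. Two particles

The head-on collision of energy one solves $\ddot r=\frac n2r^{-n-1}$ with $r(0)=1$, $\dot r(0)=0$. In imaginary time, $R(s)=r(is)$ satisfies
$$R''=-\tfrac n2R^{-n-1},\qquad R'^2=R^{-n}-1. \tag{3}$$
Thus $R$ is concave and decreases to zero at $s=\tau_*$. In particular $R(s)\ge1-s/\tau_*$. We also have $\tau_*=\frac1nB(\alpha,\frac12)\le\pi/n<\frac13$.

**Lemma 1.** *The function $r$ is holomorphic for $|t|<\tau_*$, where $|r(t)-1|\le1-R(|t|)$. For $q=1,2$,*
$$\big|[t^{2j}]\,r^q\big|\ge\tau_*^{-2j}\mathrm e^{-o(j)} .$$

*Proof.* Write $\chi=1-R=\sum_{j\ge1}\chi_js^{2j}$. The equation $\chi''=\frac n2(1-\chi)^{-n-1}$ shows that $\chi_j\ge0$ and $\chi_1=n/4\ge1$. By Pringsheim's theorem the radius of convergence is $\tau_*$, and the first assertions follow.

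The series of $\chi''$ dominates, coefficient by coefficient, that of every power of $\chi$. Fix $i$ and write $j=li+l'$ with $0\le l'<i$. Then
$$(2j+2)(2j+1)\chi_{j+1}\ge\chi_i^{\,l}\chi_1^{\,l'}\ge\chi_i^{\,l}.$$
Hence $\liminf\chi_j^{1/j}\ge\chi_i^{1/i}$ for every $i$, so $\chi_j^{1/j}\to\tau_*^{-2}$. This is the case $q=1$. For $q=2$, Eq. (3) gives $-(R^2)''=2+(n-2)(1-\chi)^{-n}$, whose series dominates that of $\chi$. ∎

### B. Any number of particles

We shall need to switch interactions on and off. Take a finite simple graph with a vector $u_i\in\mathbb R^d$ at each vertex. To each edge $b=(i,j)$ attach a fixed real vector $a_b$, and put $x_b=a_b+u_i-u_j$. Consider Newton's equations for the energy
$$2\sum_i|\dot u_i|^2+\sum_b|x_b|^{-n}.$$

**Proposition 1.** *Every real solution of energy at most one is holomorphic for $|\mathrm{Im}\,t|<\tau_*$. For $t=t_0+is$ in this strip,*
$$|x_b(t)\cdot x_b(t)|\ge|x_b(t_0)|^2R(s)^2,\qquad |u_i(t)-u_i(t_0)|\le1. \tag{4}$$

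Theorem 2 follows by taking the complete graph and rescaling.

*Proof.* Fix $t_0$ and take $s\ge0$. Let $r_b=|x_b(t_0)|$, and let $\kappa^2$ be the kinetic energy at $t_0$. We may assume that all $r_b>1$. Otherwise there is one edge, all particles are at rest, and Lemma 1 applies.

Suppose that on an interval $0\le s\le s_1<\tau_*$ the solution exists and
$$|F_0(x_b)|\le n\,r_b^{-n}R^{-n-1}\quad\text{for all }b. \tag{5}$$
We show that (4) holds there, and that (5) holds with $r_b^{-n-1}$ in place of $r_b^{-n}$. This is a strict improvement, and it is true at $s=0$. By continuity the bounds then extend to all $s<\tau_*$. The continuations from different $t_0$ fit together by holomorphic dependence on the initial data.

By (5), each particle has acceleration at most $|R''|/2$. It therefore moves by at most $s+\frac12\le1$, which is the second half of (4).

Now fix $b$. Put $w=r_b^{-n}$ and define $h\ge0$ by $w+2h+\kappa^2=1$. The other edges have total energy at most $2h$ at time $t_0$, and each shares at most one vertex with $b$. Thus $z(s)=x_b(t_0+is)/r_b$ satisfies
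$$z''=\phi\,z+f,\qquad |\phi z|\le w|R''|,\qquad |f|\le\frac h{r_b}|R''|,$$
where $\phi$ is a scalar. The vector $\hat e=z(0)$ is a real unit vector, and $z'(0)$ is purely imaginary with $|z'(0)|\le\kappa/r_b$.

*The longitudinal motion.* Let $\xi=\hat e\cdot z$, $\chi=1-R$ and $\Lambda=1-(w+h)\chi\ge R$. Since $|\xi''|\le|\Lambda''|$ and $\mathrm{Re}\,\xi'(0)=0$,
$$|\xi|\ge\mathrm{Re}\,\xi\ge\Lambda,\qquad|\xi'|\le\kappa+|\Lambda'| .$$
For $s'\le s$ this gives $|\xi(s')|\le|\xi(s)|+\Lambda(s')-\Lambda(s)+\kappa(s-s')$. Divide by $|\xi(s)|\ge\Lambda(s)$ and use $s-s'\le\tau_*R(s')\le\tau_*\Lambda(s')$. The result is
$$\frac{|\xi(s')|}{|\xi(s)|}\le(1+\kappa\tau_*)\frac{\Lambda(s')}{\Lambda(s)}. \tag{6}$$

*The transverse motion.* Write $z=\xi(\hat e+y)$ with $\hat e\cdot y=0$. The central force drops out of the angular momentum equation, which reads
$$(\xi^2y')'=\xi\,(f_\perp-y f_\parallel).$$
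Let $\gamma(s)=\int_0^s|y'|$, so that $|y|\le\gamma$ and $|f_\perp-yf_\parallel|\le\sqrt{1+\gamma^2}\,|f|$. By (6),
$$\gamma'\le\frac{\kappa}{\Lambda^2}+\frac h{r_b}(1+\kappa\tau_*)\frac{\sqrt{1+\gamma^2}}{\Lambda^2}\int_0^s\Lambda|R''| .$$
Eq. (3) gives $R'^2\le\frac2nR|R''|$, so $(\Lambda|R'|)'\ge(1-\frac2n)\Lambda|R''|$. The last integral is therefore at most $\frac n{n-2}\Lambda|R'|$, and
$$\operatorname{arsinh}\gamma\le\kappa\int_0^s\Lambda^{-2}+\frac h{r_b}(1+\kappa\tau_*)\frac n{n-2}\int_0^s\frac{|R'|}{\Lambda}. \tag{7}$$

The second integral equals $(w+h)^{-1}\ln(1/\Lambda)$, which is at most $\chi/\sqrt\Lambda$. For the first, the inequality of arithmetic and geometric means gives $R'^2=\chi\sum_{j=1}^nR^{-j}\ge n\chi R^{-5}$. Hence
$$\sqrt{\Lambda(s)}\int_0^s\Lambda^{-2}\le\int_0^sR^{-3/2}\le\int_0^\chi\frac{1-x}{\sqrt{nx}}\,dx=2\sqrt{\frac\chi n}\Big(1-\frac\chi3\Big).$$
Applying the Cauchy–Schwarz inequality to (7), we obtain
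$$(\operatorname{arsinh}\gamma)^2\le\mu\Big[\frac4n\Big(1-\frac\chi3\Big)^2+K\chi\Big], \tag{8}$$
where
$$\mu=\frac{(\kappa^2+h)\chi}{\Lambda}=1-\frac R\Lambda,\qquad K=h\,w^{2/n}(1+\kappa\tau_*)^2\Big(\frac n{n-2}\Big)^2 .$$

*The constants.* We have $2h\le(1-\kappa^2)(1-w)$ and $(1-\kappa^2)(1+\kappa\tau_*)^2\le1+\tau_*^2$. Moreover
$$(1-w)w^{2/n}\le\mathrm e^{-w}w^{2/n}\le\Big(\frac2{\mathrm en}\Big)^{2/n}\le\Big(\frac{n-2}n\Big)^2 .$$
The last step holds because $(\frac n{n-2})^n\le1.25^{10}<5\mathrm e\le \mathrm en/2$. Thus $K\le\frac12(1+\pi^2/100)<0.55$.

The bracket in (8) is convex in $\chi$. It is at most $0.4$ at $\chi=0$ and at most $\frac8{45}+0.55<\frac34$ at $\chi=1$. Since $\sinh$ is convex on $[0,\infty)$ and $\sinh(\sqrt3/2)<1$, we conclude that $\gamma^2\le\mu$.

*The improvement.* We now know that $1-|y|^2\ge R/\Lambda$, and hence $1+|y|^2\le\Lambda/R$. It follows that
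$$|z\cdot z|\ge|\xi|^2\frac R\Lambda\ge R^2,\qquad \frac{|z|}{|z\cdot z|^{n/2+1}}\le\Lambda^{-n-1}\Big(\frac\Lambda R\Big)^{(n+3)/2}\le R^{-n-1}.$$
These are the first half of (4) and the improved form of (5). ∎

## III. The expansion of the moments

We shall determine the frequency moments of high order, treating both spectra together. For $S$ take $\mathcal O=\sum_j\mathrm e^{ip\cdot x_j}$ and $\hat p=p/|p|$. For $g$ take $\mathcal O=\hat p\cdot x_1$, with $\hat p$ a coordinate unit vector. Let
$$\Phi=[t^k]\,\mathcal O(t),\qquad k\ge3\text{ odd}.$$
Set $\mathcal N_k=\langle|\Phi|^2\rangle/N$ for $S$ and $\mathcal N_k=\langle|\Phi|^2\rangle$ for $g$.

Energy conservation keeps the particles apart, so the flow is smooth for all real times. The time derivatives of $\mathcal O$ are bounded by polynomials in the velocities and inverse distances, and are therefore square integrable. The spectral theorem gives
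$$\int\omega^{2k}S(p,d\omega)=(k!)^2\mathcal N_k,\qquad\int\omega^{2k-2}g(d\omega)=4\beta\,(k!)^2\mathcal N_k. \tag{9}$$
The relevant energies and lengths are
$$E_k=2\alpha k/\beta,\qquad\hat E_k=E_k/\mathrm e,\qquad\ell_k=E_k^{-1/n},\qquad\hat\ell_k=\hat E_k^{-1/n}.$$
The function $E^{2\alpha k}\mathrm e^{-\beta E}$ is largest at $E_k$, where it equals $\hat E_k^{2\alpha k}$.

**Proposition 2.** *As $k\to\infty$ through odd values, $\ \mathcal N_k=\tau_*^{-2k}\hat E_k^{2\alpha k}\,\mathrm e^{o(k)}$.*

A moment of order $k$ probes the length $\ell_k\to0$, and on this scale every liquid is dilute. This is why the expansion below converges at any density.

### A. The diagrams

Multiply the force $F=-\nabla V_L$ on each pair $b=(i,j)$ by a coupling $\zeta_b$. The Liouville operator becomes
$$\mathcal L_\zeta=\sum_iv_i\cdot\partial_{x_i}+\frac14\sum_b\zeta_b\,F(x_i-x_j)\cdot(\partial_{v_i}-\partial_{v_j}).$$
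Expand $\mathcal L_\zeta^k\mathcal O/k!$ in monomials in $\zeta$. A force term acts only on functions that already involve one of its two particles. The edges of each monomial therefore form a connected graph $G$ with at most $k$ edges. A term without forces is assigned to a single vertex. Collecting terms at $\zeta=1$,
$$\Phi=\sum_G\Phi_G .$$
Each $\Phi_G$ depends only on the particles of $G$. Since $k$ is odd, it changes sign when their velocities are reversed.

Distances between real positions are measured on the torus. Given a small $\delta>0$, call an edge *short* if its length is at most $\delta$, and *long* otherwise. Give it the weight $\theta_b=\theta(x_i-x_j)$, where
$$\theta(x)=2\ \ (|x|\le\delta),\qquad\theta(x)=\delta\,(1+|x|)^{-d-1}\ \ (|x|>\delta).$$
Let $U_G$ be the sum of $|x_i-x_j|^{-n}$ over all pairs of vertices of $G$, and let $H_G=U_G+2\sum_{i\in G}|v_i|^2$.

**Lemma 2.** *Let $0<\tau_0<\tau_*$. If $\delta$ is small enough, and then $k$ is large enough,*
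$$|\Phi_G|\le Ck\,\tau_0^{-k}\max(\hat E_k,H_G)^{\alpha k}\prod_{b\in G}\theta_b. \tag{10}$$
*The bound also holds for the complex positions $x_{1,2}=X\pm\lambda\hat e/2$, where $X$ and the unit vector $\hat e$ are real and $\lambda\in\mathbb C$, $|\lambda|=\hat\ell_k$. Here we require that $|v_1|,|v_2|\le1$ and that all other particles be farther than $\delta$ from $X$. In this case particles 1 and 2 are omitted from $H_G$, and are placed at $X$ when computing $\theta_b$.*

*Proof.* Constants in this proof may depend on $\tau_0$. Keep only the particles and edges of $G$. Take $\zeta_b\in\{0,1\}$ on short edges, and complex $\zeta_b$ with $|\zeta_b|\le1+1/\theta_b$ on long edges. Put $E=\max(\hat E_k,H_G)$ and $\ell=E^{-1/n}\le\hat\ell_k$, and rescale:
$$x_i(E^{-\alpha}t)=x_i(0)+\ell u_i(t).$$
Let $a_b$ be the initial bond vector divided by $\ell$, and $x_b=a_b+u_i-u_j$. The rescaled force is $\zeta_b\ell^{n+1}F(\ell x_b)$.

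Define a reference motion $u^0$ by keeping only the short edges with $\zeta_b=1$, with the force $F_0$. Its energy is at most one. By Proposition 1, for $|t|\le\tau_0$ and on these edges,
$$|a_b|\ge1,\quad\sum_b|a_b|^{-n}\le2,\quad|u_i^0|\le2,\quad|x_b^0\cdot x_b^0|\ge\tfrac14R(\tau_0)^2|a_b|^2. \tag{11}$$

In the complex case, the only short edge at particles 1 and 2 is the one joining them. In the reference motion we start these two at rest. If their edge is switched on, they move according to
$$u_1^0=-u_2^0=\tfrac12a_{12}\big[r\big((\ell/\lambda)^{n/2+1}t\big)-1\big].$$
Lemma 1 shows that (11) still holds.

Consider the tube $\Delta=\max_i|u_i-u_i^0|\le\epsilon_0$, where $\epsilon_0$ is small and depends only on $\tau_0$. In it, $|x_b|\le7|a_b|$ and $|x_b\cdot x_b|\ge c|a_b|^2$ on the retained edges. There are three sources of error.

- The force $F_0$ on edge $b$ has Lipschitz constant at most $C|a_b|^{-n-2}$.
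- On a short edge $\ell|a_b|\le\delta$. The lower powers in (1) and the periodic images therefore change the rescaled force by at most $C\delta|a_b|^{-n}$.
- The unscaled vector of a long edge stays within $C\hat\ell_k\le\delta/4$ of its real initial value. Hence $|F|\le C_\delta\theta_b$, and the rescaled force, coupling included, is at most $C_\delta\hat\ell_k^{\,n+1}$.

There are at most $k$ edges, so
$$|\ddot u_i-\ddot u_i^0|\le C\Delta+C\delta+C_\delta k\hat\ell_k^{\,n+1}.$$
The initial velocities differ by at most $\hat\ell_k^{\,n/2}$, and $k\hat\ell_k^{\,n+1}=O(k^{-1/n})$. Gronwall's inequality along rays from $t=0$ keeps the solution in the tube if $\delta$ is small and $k$ is large. The solution is thus holomorphic for $|t|\le\tau_0$, with $|u_i|\le3$.

The part of $\mathcal O(t)-\mathcal O(0)$ belonging to $G$ is then at most $Ck$. By Cauchy's estimate, its coefficient of order $k$ in the unscaled time is at most $Ck\tau_0^{-k}E^{\alpha k}$.

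We obtain $\Phi_G$ from this coefficient by taking, for each edge, the difference between $\zeta_b=1$ and $\zeta_b=0$. On a short edge this costs a factor 2. On a long edge, Cauchy's formula on $|\zeta_b|=1+1/\theta_b$ gives a factor $\theta_b$. ∎

To sum the diagrams we need two static estimates. Fix $\beta'$ with $\beta/2\le\beta'<\beta$. For a point $X$, define
$$Q_X=\sum_G\mathrm e^{\beta'H_G}\prod_{b\in G}4\theta_b .$$
The sum runs over connected graphs whose vertices are $X$ and any set of particles. Only the particles enter $H_G$.

**Lemma 3.** *If $\delta$ is small enough, depending on $\beta'$, the following hold.*

*(a) $\langle Q_X\rangle\le2$ for any number of particles up to $\rho_+L^d$. For $\rho_-\le\rho\le\rho_+$,*
$$\Big\langle\sum_{G\ni1}\mathrm e^{\beta'H_G}\prod_{b\in G}4\theta_b\Big\rangle\le C_\delta. \tag{12}$$

*(b) Let $\langle\cdot\rangle'$ be the average with particles $3,\dots,N$ in equilibrium among themselves and with independent Maxwellian $v_1,v_2$. Let $\mathcal A_X$ be the event that particles $3,\dots,N$ are farther than $\delta$ from $X$ and have $Q_X\le8$. This event has probability at least $\frac12$. For every function $f\ge0$ on phase space,*
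$$(N-1)\langle f\rangle\ge c_\delta\int\frac{dX}{L^d}\int_{|x|\le\delta}dx\;\mathrm e^{-\beta V_L(x)}\langle 1_{\mathcal A_X}f\rangle',\qquad x_{1,2}=X\pm x/2. \tag{13}$$

The proof is in Section V.

### B. The upper bound

Given the positions, the velocities are independent and symmetric. Diagrams with no common vertex are therefore orthogonal. For $g$, every diagram contains particle 1. In both cases,
$$\mathcal N_k\le\Big\langle\Big(\sum_{G\ni1}|\Phi_G|\Big)^2\Big\rangle .$$
Insert (10), and group the pairs $G,G'$ by their union. Both $H_G$ and $H_{G'}$ are at most $H_{G\cup G'}$. An edge of the union belongs to $G$, to $G'$ or to both, so its total weight is $2\theta_b+\theta_b^2\le4\theta_b$. Finally,
$$\max(\hat E_k,H)^{2\alpha k}\le(\beta\hat E_k/\beta')^{2\alpha k}\,\mathrm e^{\beta'H}.$$
Eq. (12) now gives $\mathcal N_k\le C_\delta k^2\tau_0^{-2k}(\beta\hat E_k/\beta')^{2\alpha k}$. Since $\tau_0<\tau_*$ and $\beta'<\beta$ can be taken arbitrarily close to these values, the upper bound in Proposition 2 follows.

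### C. The lower bound

One close pair gives a contribution of the right size. We must show that the other particles do not cancel it. We do so by continuing the separation of the pair to complex values.

Fix a small $\epsilon>0$ and take $\beta'=\beta/2$. We choose $\tau_0$ below, depending on $\epsilon$. Then we choose $\delta$ as in Lemmas 2 and 3, and let $k\to\infty$.

*Reduction to one particle.* Let $\sigma_1,\dots,\sigma_N$ be independent random signs, and put
$$\Psi=\mathbb E_\sigma\big[\sigma_1\,\Phi(x_1,\dots,x_N;\sigma_1v_1,\dots,\sigma_Nv_N)\big].$$
This is the part of $\Phi$ that is odd in $v_1$ and even in every other velocity. Only diagrams containing particle 1 contribute to it. Bessel's inequality for the orthonormal family $\sigma_1,\dots,\sigma_N$, together with exchange symmetry in the case of $S$, gives
$$\mathcal N_k\ge\langle|\Psi|^2\rangle. \tag{14}$$

Put $x_{1,2}=X\pm\lambda\hat e/2$. Fix $X$, $\hat e$, velocities with $|v_1|,|v_2|\le1$, and a state of the other particles in $\mathcal A_X$. The function $\Psi$ is a polynomial in the velocities and in derivatives of $F$ and $\mathcal O$. It is therefore meromorphic in the disc $|\lambda|\le\hat\ell_k$, with a pole only at zero. Set
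$$\psi(\lambda)=\lambda^{k(n/2+1)-q-n/2}\,\Psi,$$
with $q=2$ for $S$ and $q=1$ for $g$.

*The value at the centre.* For fixed $k$, rescale as in Lemma 2 with $\ell=\lambda$. Treat the rescaled velocities $w_i=\lambda^{n/2}v_i$ as independent variables. The rescaled equations are holomorphic at $\lambda=0$.

At $\lambda=0$, the vector $y(t)=\hat e+u_1-u_2$ solves the two-body problem with force $F_0$ and initial velocity $w_1-w_2$. The vectors $u_1+u_2$ and $u_j$, $j\ge3$, are linear in $t$ up to $O(\lambda^{n+1})$. Use
$$\mathrm e^{ip\cdot x_1}+\mathrm e^{ip\cdot x_2}=2\,\mathrm e^{ip\cdot(x_1+x_2)/2}\cos(\lambda p\cdot y/2),\qquad x_1=\tfrac12(x_1+x_2)+\tfrac12\lambda y .$$
Since $k\ge3$, we find
$$\lambda^{k(n/2+1)}\Phi=\lambda^q\big[C_*P(w_1-w_2)+O(\lambda)\big],\qquad P=[t^k](\hat p\cdot y)^q\big|_{\lambda=0}.$$
Here $|C_*|=p^2/4$ for $S$ and $|C_*|=\frac12$ for $g$. The remainder is a polynomial in the $w_i$ with coefficients holomorphic in $\lambda$. Taking the part odd in $v_1$ shows that $\psi$ is holomorphic at zero, with
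$$\psi(0)=C_*\,v_1\cdot\nabla P(0).$$

The derivative of the head-on solution with respect to its initial velocity is $\frac2n\dot r$, since both solve the linearized equation with the same data. Therefore
$$\hat e\cdot\nabla P(0)=(\hat p\cdot\hat e)^q\,\frac{2(k+1)}n\,[t^{k+1}]\,r^q .$$
Restrict to $|\hat p\cdot\hat e|\ge\frac12$ and to $|v_1\cdot\nabla P(0)|\ge\frac12|\nabla P(0)|$. As $\nabla P(0)$ is real, these restrictions keep a set of $(\hat e,v_1,v_2)$ whose measure is bounded below independently of $k$. On this set, Lemma 1 gives
$$|\psi(0)|\ge\tau_*^{-k}\mathrm e^{-o(k)}. \tag{15}$$

*The bound in the disc.* On $|\lambda|=\hat\ell_k$ apply the complex case of Lemma 2, with
$$\max(\hat E_k,H)^{\alpha k}\le\hat E_k^{\alpha k}\mathrm e^{\beta H/2}.$$
Merge vertices 1 and 2 into the vertex $X$. Their mutual edge contributes at most $1+2$, and each merged edge has weight at most $4\theta_b$. The sum over diagrams is thus bounded by $3Q_X\le24$. Since $\hat\ell_k^{\,n/2+1}=\hat E_k^{-\alpha}$, the maximum principle gives
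$$|\psi(\lambda)|\le M:=k^C\tau_0^{-k}\qquad(|\lambda|\le\hat\ell_k). \tag{16}$$

*Back to real separations.* By (15) and (16), $\varphi=\ln(M/|\psi|)$ is a nonnegative superharmonic function with
$$\varphi(0)\le k\ln(\tau_*/\tau_0)+o(k).$$
Let $J=[(1-\epsilon)\ell_k,\ell_k]$. After rescaling the disc to unit radius, $J$ is a fixed compact interval in $(0,1)$.

The mean of $\varphi$ over $J$ is at most $C_\epsilon\varphi(0)$. Indeed, by the Poisson–Jensen formula, $\varphi$ is a nonnegative harmonic function plus a sum of Green functions. Harnack's inequality controls the harmonic part, and also the Green functions whose poles have modulus above $(1+\max J)/2$. The remaining Green functions have bounded mean over $J$ and are bounded below at the origin.

Choose $\tau_0$ so that $4C_\epsilon\ln(\tau_*/\tau_0)\le\epsilon$. For large $k$ we then have $\varphi\le\epsilon k$ on at least half of $J$. At these separations,
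$$|\Psi|\ge k^{-C}\tau_*^{-k}E_k^{\alpha k}\mathrm e^{-\epsilon k},\qquad V_L(\lambda\hat e)\le(1+C\epsilon)E_k .$$

Apply (13) with $f$ equal to $|\Psi|^2$ times the indicator that 2 is the nearest neighbour of 1. The left side is $\langle|\Psi|^2\rangle$, and the indicator equals one on the configurations just described. With (14), this gives
$$\mathcal N_k\ge\tau_*^{-2k}E_k^{2\alpha k}\,\mathrm e^{-\beta E_k-C\epsilon k-o(k)} .$$
Since $\epsilon$ is arbitrary, Proposition 2 is proved. ∎

### D. From the moments to the tail

The last step is a Tauberian argument of a standard type [13].

**Lemma 4.** *Let $\mathcal J(\omega)=A\omega^\sigma$ with $A,\sigma>0$. Suppose that a family of positive measures on $[0,\infty)$ satisfies*
$$M_k:=\int\omega^{2k}\nu(d\omega)=\mathrm e^{o(k)}\sup_\omega\omega^{2k}\mathrm e^{-\mathcal J(\omega)}$$
*uniformly, for $k$ of one fixed parity. Then $\nu([\omega,\infty))$ and $\nu([\omega,(1+\epsilon)\omega])$ both equal $\mathrm e^{-(1+o(1))\mathcal J(\omega)}$, uniformly. The upper bounds need only the upper bound on $M_k$.*

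*Proof.* The supremum is attained at the point $\omega_k$ where $\sigma\mathcal J(\omega_k)=2k$. Given $\omega$, choose $k_-<k<k_+$ of the right parity, with maximizers asymptotic to $\omega$, $(1+\epsilon/2)\omega$ and $(1+\epsilon)\omega$. Markov's inequality with $k_-$ gives the upper bound.

The interval $[0,\omega]$ contributes to $M_k$ at most
$$\omega^{2(k-k_-)}M_{k_-}=\omega^{2k}\mathrm e^{-\mathcal J(\omega)+o(k)}\le\mathrm e^{-c_\epsilon k}M_k .$$
The same argument with $k_+$ applies to $[(1+\epsilon)\omega,\infty)$. The window therefore carries at least half of $M_k$. Its mass is at least
$$\tfrac12M_k\,[(1+\epsilon)\omega]^{-2k}\ge\mathrm e^{-(1+C\epsilon)\mathcal J(\omega)}.$$
Applying this to arbitrarily narrow subwindows completes the proof. ∎

*Proof of Theorem 1.* Insert (2) and maximize first over $\omega$, then over $E$:
$$\sup_\omega\omega^{2k}\mathrm e^{-I(\omega)}=(k/\mathrm e)^{2k}\,\tau_*^{-2k}\hat E_k^{2\alpha k}.$$
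By (9), Proposition 2 and Stirling's formula, Lemma 4 applies to $S$ along odd orders. It applies to $g$ along even orders, because shifting $k$ by one changes the supremum only by a power of $k$. ∎

## IV. Comparison with the harmonic approximation

The theory of Ref. [2] replaces the dynamics by the normal modes of a Hessian. Let $\mathcal H$ be the $dN\times dN$ Hessian of the potential energy, divided by $m$, at an equilibrium configuration. To each eigenvalue assign as frequency the square root of its modulus.

Let $g^{(1)}$ be the averaged distribution of these frequencies. Let $S^{(1)}$ be the averaged distribution in which each mode is weighted by its squared overlap with the plane wave $N^{-1/2}\hat p\,\mathrm e^{ip\cdot x_j}$. Up to powers of $\omega$, this is the one-excitation structure factor of Ref. [2], with the unstable modes included.

**Theorem 3.** *In general units, let*
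$$I_h(\omega)=\beta c_n\Big[\frac{m\omega^2}{2n(n+1)c_n}\Big]^{n/(n+2)} .$$
*Under the assumptions of Theorem 1, and with the same uniformity,*
$$g^{(1)}([\omega,\infty))=\mathrm e^{-(1+o(1))I_h(\omega)},\qquad S^{(1)}([\omega,\infty))\le\mathrm e^{-(1-o(1))I_h(\omega)} .$$

*Proof.* We use Lemma 4 with $k$ even. Let $B_{ij}=\frac14\|\nabla^2V_L(x_i-x_j)\|$ for $i\ne j$, and $B_{ii}=\sum_{j\ne i}B_{ij}$. This symmetric matrix dominates the norms of the blocks of $\mathcal H$. Call its row sums $D_i$.

The Markov chain $B_{ij}/D_i$ has stationary measure $D_i$. Hölder's inequality along this chain gives $\sum_{ij}(B^k)_{ij}\le\sum_iD_i^k$. The moments of order $2k$ of both measures are therefore at most $\langle D_1^k\rangle$.

Let $U_1$ be the sum of $|x_1-x_j|^{-n}$ over the short edges at particle 1, and let $\Sigma$ be the sum of $\theta_b$ over its long edges. Then
$$D_1\le(1+C\delta)\tfrac{n(n+1)}2U_1^{1+2/n}+C_\delta\Sigma,$$
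and consequently
$$I_h(\sqrt{D_1})\le(1+C\delta)\beta U_1+\Sigma+C_\delta .$$
In (12), keep only the stars centred at 1 that contain all its short edges. This gives $\langle\mathrm e^{\beta'U_1+\Sigma}\rangle\le C_\delta$. Hence $\langle\mathrm e^{(1-\eta)I_h(\sqrt{D_1})}\rangle\le C_\eta$ for every $\eta>0$, which yields the upper bound on the moments.

For the lower bound, note that pairs of mutual nearest neighbours are disjoint. Their stretching vectors $\phi_b=(\hat e,-\hat e)/\sqrt2$ are therefore orthonormal. By Jensen's inequality,
$$\mathrm{Tr}\,\mathcal H^k\ge\sum_b(\phi_b,\mathcal H\phi_b)^k .$$
On $\mathcal A_X$, a pair at distance $\lambda\to0$ has $(\phi_b,\mathcal H\phi_b)=(1+o(1))\omega^2$, where $\omega^2=\frac{n(n+1)}2\lambda^{-n-2}$. It also has $\beta V_L=(1+o(1))I_h(\omega)$. Apply (13), and integrate $\lambda$ over an interval of relative width $1/k$ about the maximum of $\omega^{2k}\mathrm e^{-I_h(\omega)}$. This gives the matching lower bound for $g^{(1)}$. ∎

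The pair mechanism of Ref. [2] is thus exact, on the logarithmic scale, for the harmonic density of states. No superposition approximation is needed. However, the harmonic weight at high frequency is smaller than every fixed power of the true weight.

## V. About the equilibrium correlations

It remains to prove Lemma 3. Constants in this section may depend on $\beta'$. Let $Z_N$ be the configurational partition function, and let $P_N(Y)$ be the joint density of $s$ given particles at the positions $Y=(x_1,\dots,x_s)$. Let $U(Y)$ be the sum of $|x_i-x_j|^{-n}$ over their pairs, and put $\beta''=(\beta+\beta')/2$. We need a variant of Ruelle's superstability bound [14].

**Lemma 5.** *For $N\le\rho_+L^d$,*
$$cL^d\le Z_N/Z_{N-1}\le CL^d,\qquad P_N(Y)\le(C/L^d)^s\,\mathrm e^{-\beta''U(Y)} .$$

*Proof.* From (1), for every $\eta>0$,
$$\big|V_L(x)-|x|^{-n}\big|\le\eta|x|^{-n}+C_\eta(1+|x|)^{-d-1}. \tag{17}$$
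Choose a radius whose ball has volume $1/(2\rho_+)$. For any configuration of $N-1$ particles, the points farther than this radius from all of them fill at least half of the box. The energy of an inserted particle, averaged over these points, is at most $C$. Jensen's inequality gives $Z_{N-1}/Z_N\le C_0/L^d$.

Next put $\tilde V=\beta V_L-\beta''|x|^{-n}$ and $W_i=\sum_{j\ne i}\tilde V(x_i-x_j)$. By (17),
$$\tilde V\ge c|x|^{-n}-C(1+|x|)^{-d-1}.$$
Divide the box into cubes $\Delta$ of side between 1 and 2, containing $N_\Delta$ particles. Let $D_\Delta$ be the distance between the centres of $\Delta$ and of the cube containing $x_1$. Choose $\Delta$ to maximize $N_\Delta(1+D_\Delta)^{-1/2}$, and fix a large $M$. There are two cases.

- If the maximum is at most $M$, then $W_1\ge-CM$.
- Otherwise, a cube at distance $D$ from $\Delta$ holds at most $N_\Delta(1+D)^{1/2}$ particles. Also, some particle $i\in\Delta$ has a neighbour within $CN_\Delta^{-1/d}$. Hence $W_i\ge cN_\Delta^{n/d}-CN_\Delta\ge N_\Delta$. It follows that $\mathrm e^{-W_i}\le\epsilon_\Delta/N_\Delta$, where $\epsilon_\Delta=\exp[-\frac M2(1+D_\Delta)^{1/2}]$.

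The sum $\epsilon=\sum_\Delta\epsilon_\Delta$ tends to zero as $M\to\infty$, uniformly in $L$.

Let $\hat P_N=\mathrm e^{\beta''U}P_N$. In its defining integral, remove particle 1 in the first case and particle $i$ in the second. The repulsion subtracted in $\tilde V$ pays for the change of $\mathrm e^{\beta''U}$. The factor $1/N_\Delta$ pays for the choice of $i$ among the particles of $Y$ in $\Delta$. If $i$ is not in $Y$, its position is integrated against $\epsilon_\Delta$. We obtain
$$\hat P_N(Y)\le\frac{C_0}{L^d}\Big[(\mathrm e^{CM}+\epsilon)\max_{i\le s}\hat P_{N-1}(Y\setminus x_i)+2^d(N-s)\,\epsilon\,\hat P_{N-1}(Y)\Big].$$
Choose $M$ so that $\epsilon\le1$ and $2^dC_0\rho_+\epsilon\le\frac12$. Induction on $N$ gives $\hat P_N\le(C_1/L^d)^s$, with $C_1=2C_0(\mathrm e^{CM}+1)$.

Finally, $\mathrm e^{-\beta V_L(x)}\le1+C(1+|x|)^{-d-1}$. Expand the product of these factors for one inserted particle and use the bound on $P_{N-1}$. This gives $Z_N/Z_{N-1}\le L^d\mathrm e^{C\rho_+}$. ∎

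*Proof of Lemma 3.* For any set $Y$ of $s$ particles, with $N_\Delta$ of them in the cube $\Delta$,
$$\sum_{i<j}(1+|x_i-x_j|)^{-d-1}\le C\sum_\Delta N_\Delta^2\le C(s+U(Y)).$$
On short edges $\theta_b\le2\delta^n|x_i-x_j|^{-n}$. The sum of $\theta_b$ over all pairs in $Y$ is therefore at most $C\delta(s+U(Y))$.

Every connected graph on $Y\cup\{X\}$ contains a spanning tree. Given the tree, the sum over the other edges is at most $9^s\mathrm e^{C\delta(s+U(Y))}$. Take $\delta$ so small that $\beta'+C\delta\le\beta''$, and use Lemma 5. The velocities contribute $C^s$. There are $(s+1)^{s-1}$ trees, and each tree edge integrates to $\int4\theta\le C\delta$. Hence, for small $\delta$,
$$\langle Q_X\rangle\le\sum_{s\ge0}\frac{(s+1)^{s-1}}{s!}(C\rho_+\delta)^s\le2 .$$
Now keep only the graphs in which $X$ has exactly one edge, and integrate over $X$. This bounds the left side of (12) by $2/(\rho\int4\theta)$, and proves (a).

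By translation invariance, a particle lies within $\delta$ of $X$ with probability at most $C\rho_+\delta^d\le\frac14$. By Markov's inequality, $Q_X>8$ with probability at most $\frac14$. So $\mathcal A_X$ has probability at least $\frac12$.

On $\mathcal A_X$, and for $|x|\le\delta$, the interaction of particles 1 and 2 with the others is at most $C_\delta\sum_{j\ge3}\theta(x_j-X)\le C_\delta Q_X\le 8C_\delta$. Eq. (13) then follows from the definition of the canonical measure, because Lemma 5 gives $(N-1)L^dZ_{N-2}/Z_N\ge c$. ∎

## VI. Discussion and outlook

Both questions raised in the introduction have been answered for the potentials (1), on the logarithmic scale. A single pair fixes the tail of the harmonic density of states and the tail of the true spectra. The pairs involved are different. A harmonic frequency $\omega$ requires an energy of order $\omega^{2n/(n+2)}$. In the true dynamics the dominant collision has the much smaller energy $\omega^{2n/(3n+2)}$, and reaches $\omega$ through the exponentially small wing of its spectrum.

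Proposition 2 also bears on methods that reconstruct a spectrum from its moments. The $2k$-th root of the moment of order $2k$ grows like $k^{3/2+1/n}$. The correlation functions are therefore infinitely differentiable, but their short-time expansion has zero radius of convergence. For a normalized even spectrum, this root is at most $2\max_{j\le k}b_j$, where $b_j$ are the Lanczos coefficients. Hence $\max_{j\le k}b_j\ge c\,k^{3/2+1/n}$ for the velocity spectrum. This exceeds the linear growth allowed in lattice models with bounded local interactions [12].

The result has the following limitations.

- It determines the logarithm of the weight in a frequency window. It gives neither a pointwise density nor the prefactor, where the dependence on $\rho$ and $p$ must appear.
- It is asymptotic and classical. We have not estimated the frequency at which the law sets in, and the theorem says nothing about the width of the sound peak.
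- The particles are identical and in equilibrium. Mixtures and ageing glasses are not covered.
- The condition $n\ge10$ comes from the numerical estimates in Proposition 1. Even exponents make the force rational, which we used to continue the separation of a pair to complex values.

Pair theories [10] suggest that the density enters the prefactor only through $\rho$ times the cavity distribution function at zero distance. A proof would require following the diagrams of Section III up to the singularity itself.

## References

[1] J.-P. Hansen and I. R. McDonald, *Theory of Simple Liquids* (Academic Press, London, 1986).

[2] V. Martin-Mayor, M. Mézard, G. Parisi and P. Verrocchio, J. Chem. Phys. **114**, 8068 (2001); arXiv:cond-mat/0008472.

[3] C. Ganter and W. Schirmacher, arXiv:1003.2514; T. S. Grigera, V. Martin-Mayor, G. Parisi, P. Urbani and P. Verrocchio, arXiv:1011.2798.

[4] A. Cavagna, I. Giardina and G. Parisi, Phys. Rev. Lett. **83**, 108 (1999).

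[5] A. Zee and I. Affleck, J. Phys.: Condens. Matter **12**, 8863 (2000).

[6] L. Landau and E. Teller, Phys. Z. Sowjetunion **10**, 34 (1936).

[7] M. Teubner, Phys. Rev. E **65**, 031204 (2002).

[8] K. F. Herzfeld and T. A. Litovitz, *Absorption and Dispersion of Ultrasonic Waves* (Academic Press, New York, 1959); R. Zwanzig, J. Chem. Phys. **34**, 1931 (1961).

[9] R. E. Larsen and R. M. Stratt, J. Chem. Phys. **110**, 1036 (1999); arXiv:physics/9810050.

[10] M. Teubner and D. Schwarzer, J. Chem. Phys. **119**, 2171 (2003).

[11] G. Benettin, L. Galgani and A. Giorgilli, Commun. Math. Phys. **113**, 87 (1987); **121**, 557 (1989).

[12] D. E. Parker, X. Cao, A. Avdoshkin, T. Scaffidi and E. Altman, Phys. Rev. X **9**, 041017 (2019); X. Cao, J. Phys. A **54**, 144001 (2021).

[13] Y. Kasahara, J. Math. Kyoto Univ. **18**, 209 (1978).

[14] D. Ruelle, Commun. Math. Phys. **18**, 127 (1970).
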